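# A Short Proof of the Root-n Limit Law for a Plug-in Bandwidth Selector, with a Corrected Smoothness Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Song, Seog and Cho (1991) state that their plug-in bandwidth selector is asymptotically normal about the optimal bandwidth, at the relative rate $n^{-1/2}$, whenever the density has smoothness of order $\nu>2.25$. That statement is false as printed, and an elementary, self-contained proof of its correct form is given. For $\nu>2$, mild kernel conditions and a $\sqrt n$-consistent scale estimator, the normal limit holds after subtracting an explicit nonrandom shift. The shift is negligible if the characteristic function satisfies $\int_{|t|>x}t^4|\varphi(t)|^2dt=o(x^{-11/2})$. This condition is also necessary when the Fourier transform of the sixth order pilot kernel has modulus below one away from the origin, as it does for the kernel those authors use. The only probabilistic tools are the variance of a sample mean and the classical central limit theorem.

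## 1. Introduction

The accuracy of a kernel density estimator depends mainly on its bandwidth, and a usual target is the minimizer of the mean integrated squared error. The plug-in rule studied by Park and Marron (1990) approaches this target at the relative rate $n^{-4/13}$. Song, Seog and Cho (1991), hereafter SSC, and independently Hall, Sheather, Jones and Marron (1991) modified it to reach the rate $n^{-1/2}$. Other selectors with this rate are due to Chiu (1991) and Jones, Marron and Park (1991). Fan and Marron (1992) found the best possible limiting variance.

The main result of SSC is their Theorem 3.2. Its proof uses mean squared error expansions quoted from Hall and Marron (1987), the central limit theorem of Hall (1984) for degenerate U-statistics, the minimizer of an auxiliary random criterion, and a quoted approximation to the optimal bandwidth. The shortest related argument we know is that of Giné and Nickl (2008, Theorem 1), which uses the Hoeffding decomposition. It treats $\int f^2$ with a nonrandom bandwidth, so the random pilot bandwidths and the optimal bandwidth would still need separate arguments.

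In this paper we use none of these tools. Each pilot estimator is, up to a negligible term, a weighted integral of the squared modulus of the empirical characteristic function. After the square is expanded, one inequality disposes of both the quadratic term and the randomness of the pilot bandwidth. What remains is a sample mean. The optimal bandwidth is read off from its first order condition.

The printed theorem cannot be proved, because some densities with $\nu>2.25$ violate it. Under conditions A1–A3 below on the kernels and the scale estimator, we prove the limit law with a nonrandom shift for every $\nu>2$. We then remove the shift under a tail condition on the characteristic function. For the kernels used by SSC, this covers every density of their theorem for which its conclusion is true.

Several ideas are borrowed. Characteristic functions were applied to the mean integrated squared error by Watson and Leadbetter (1963), and to bandwidth selection by Chiu (1991). Splitting a plug-in functional into a linear term and a quadratic remainder is standard; see Goldstein and Messer (1992). For $\int f^2$, Cattaneo and Jansson (2020) reduce efficiency to a condition on the bias and show that keeping the diagonal terms costs smoothness. The existence of the optimal bandwidth (Chacón, Montanero, Nogales and Pérez (2007)) and its two-term expansion (Hall, Sheather, Jones and Marron (1991)) are known, and are reproved here in the form needed.

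Section 2 describes the selector. The theorem is stated and proved in Section 3. Section 4, which that proof does not use, contains the converse and the counterexample.

## 2. Plug-in Method

### 2-1. Formulation and Notations

Let $X_1,\dots,X_n$ be independent with density $f$. For a function $g$, write $R(g)=\int g^2$ and $g_h(x)=g(x/h)/h$. For a kernel $K$, put $\mu_j=\int x^jK(x)\,dx$ and
$$\hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad MISE(h)=E\int(\hat f_h-f)^2 .$$
Any minimizer of $MISE(h)$ over $h>0$ is denoted by $h_{MISE}$. The letters $C$ and $c$ denote positive constants which may change from line to line.

**Definition 2.1.** (1) Write $\nu=l+\eta$ with $l$ an integer and $0<\eta\le1$. A density $f$ has *smoothness of order* $\nu$ if $f''$ is Hölder continuous and square integrable, and $|f^{(2+l)}(x)-f^{(2+l)}(y)|\le M|x-y|^\eta$ for some $M$ and all $x,y$.

(2) A kernel has *order* $r$ if it integrates to one, its moments of orders $1,\dots,r-1$ vanish, and its $r$th moment converges absolutely and is not zero.

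If $\nu>2$, then $f,f',\dots,f^{(4)}$ are bounded and $f^{(4)}$ is Hölder continuous. Indeed, the Taylor polynomial of degree $2+l$ at $x$ is within $M$ of $f$ on $[x-1,x+1]$. Its $L^1$ norm there is thus at most $1+2M$, which bounds its coefficients uniformly in $x$.

Let $\varphi(t)=Ee^{itX_1}$ and $\theta=R(f'')$. By Plancherel's theorem,
$$\rho(dt)=(2\pi\theta)^{-1}t^4|\varphi(t)|^2\,dt$$
is a probability measure.

### 2-2. The Bandwidth Selector

For a kernel $U$ and a bandwidth $a$, SSC estimate $R(f^{(m)})$ by
$$\tilde R_a(f^{(m)})=\frac{R(U^{(m)})}{na^{2m+1}}+\frac{(-1)^m}{n(n-1)}\sum_{i\ne i'}(U_a)^{(m)}*(U_a)^{(m)}(X_i-X_{i'}).\tag{2.1}$$
Two such estimators are used:

- $T_1$ has $m=2$, a kernel $U_1$ of order $r=6$, and bandwidth $a_1=c_1\hat\lambda n^{-1/11}$.
- $T_2$ has $m=3$, a kernel $U_2$ of order $r=2$, and bandwidth $a_2=c_2\hat\lambda n^{-1/9}$.

Here $\hat\lambda$ is a scale estimator, and the values of the positive constants $c_1,c_2$ will not matter. With $\kappa=\mu_4/(20\mu_2)$, the selector is $\hat h_{prop1}=H(T_1,T_2)$, where
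$$H(x,y)=q(x)+\kappa\,q(x)^3\,\frac yx,\qquad q(x)=\left\{\frac{R(K)}{\mu_2^2\,x\,n}\right\}^{1/5}.$$
In terms of $h_0=q(\theta)$, which is of order $n^{-1/5}$,
$$H(x,y)/h_0=(x/\theta)^{-1/5}+\kappa h_0^2\,(y/\theta)(x/\theta)^{-8/5}.\tag{2.2}$$

We assume the following.

**A1.** Each $U_j$ is symmetric and $2m$ times differentiable, and these derivatives tend to zero at $\pm\infty$.

**A2.** $\hat\lambda=\lambda+O_p(n^{-1/2})$ for some $\lambda>0$.

**A3.** $K$ is symmetric of order 2, with $R(K)<\infty$ and $\int|x|^{9/2}|K(x)|\,dx<\infty$.

Conditions A1 and A2 are those of SSC. They list no conditions on $K$, although their formulas presuppose a symmetric second order kernel with $R(K)$ and $\mu_4$ finite. The extra half moment in A3 controls the remainder in the expansion of $h_{MISE}$, which SSC quote without proof. It is not needed for part (1) of Theorem 3.1.

Theorem 3.2 of SSC asserts that, for $\nu>2.25$,
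$$n^{1/2}\left(\frac{\hat h_{prop1}}{h_{MISE}}-1\right)\xrightarrow{d}N(0,\sigma^2),\qquad \sigma^2=\frac4{25}\left\{\frac{\int(f^{(4)})^2f}{R(f'')^2}-1\right\}.\tag{2.3}$$
Their variance has $R(f'')$ in place of $R(f'')^2$. This is a misprint, since that expression is not scale invariant and can be negative.

## 3. The Limit Theorem

### 3-1. Statement of the Theorem

Let $k,u_1,u_2$ be the Fourier transforms of $K,U_1,U_2$, which are real and even. Let $b_j$ be $a_j$ with $\hat\lambda$ replaced by $\lambda$. The nonrandom counterparts of $T_1$ and $T_2$ are
$$\theta_1=\theta\int u_1(b_1t)^2\,d\rho,\qquad \theta_2=\theta\int t^2u_2(b_2t)^2\,d\rho,$$
and we put
$$\beta_n=H(\theta_1,\theta_2)/h_{MISE}-1 .$$

**Theorem 3.1.** Assume A1–A3, and let $f$ have smoothness of order $\nu>2$.

(1) We have
$$n^{1/2}\left(\hat h_{prop1}/h_{MISE}-1-\beta_n\right)\xrightarrow{d}N(0,\sigma^2).$$
Hence (2.3) holds if and only if $\beta_n=o(n^{-1/2})$.

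(2) The limit (2.3) holds if
$$\rho(|t|>x)=o(x^{-11/2})\quad\text{as }x\to\infty.\tag{3.1}$$

**Remark 3.1.** Condition (3.1) holds if $\int|t|^{19/2}|\varphi(t)|^2dt<\infty$, that is, if $f$ has $4.75$ derivatives in $L^2$. In particular, it holds if $R(f^{(5)})<\infty$.

**Remark 3.2.** SSC apply their mean squared error formula with $(m,r)=(2,6)$ and $(3,2)$. The stated hypotheses of that formula then require $\nu>4$, and its bias constant contains $R(f^{(5)})$. Part (2) therefore includes every density to which their argument applies.

### 3-2. Proofs

Throughout, the assumptions of Theorem 3.1 are in force. The first lemma is just integration by parts when $U^{(m+1)}$ is integrable. Since A1 does not say so, we use the classical device of shifting by half a period.

**Lemma 3.1.** For $u=u_1$ or $u_2$, the derivative $u'$ is bounded and $|u(s)|\le C(1+|s|)^{-m-1}$.

**Proof of Lemma 3.1.** Both $u$ and $u'$ are bounded because $(1+|x|)U$ is integrable. For large $s$, put $\Delta g(x)=g(x)-g(x+\pi/s)$. This operation doubles the Fourier transform at $s$, so $4^m|u(s)|\le\int|\Delta^{2m}U|$.

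Fix $A$ such that $U^{(2m)}$ is bounded on $|x|\ge A-1$. The integrand is $O(s^{-2m})$ on $|x|>A$. It is $O(s^{1-2m})$ on $|x|\le A$, because $U^{(2m-1)}$ is continuous. On $|x|>s^{m-1}$ we use the $r$th absolute moment of $U$ instead. Thus
$$|u(s)|\le C\{s^{1-2m}+s^{m-1}s^{-2m}+s^{-r(m-1)}\},$$
which is $O(s^{-m-1})$ for $(m,r)=(2,6)$ and $(3,2)$. ∎

It follows that $\theta_2=O(b_2^{-2})=O(n^{2/9})$. Also $\theta_1\to\theta$ by dominated convergence. The next lemma contains all the stochastic estimates.

**Lemma 3.2.** We have
$$T_1-\theta_1=\frac2n\sum_{i=1}^n\{f^{(4)}(X_i)-\theta\}+o_p(n^{-1/2}),\qquad T_2-\theta_2=O_p(n^{-2/9}),$$
and $Ef^{(4)}(X_1)=\theta$.

**Proof of Lemma 3.2.** We drop the index $j$ from $U,u,a,b$. Put
$$z(t)=n^{-1}\sum_{i=1}^ne^{itX_i}-\varphi(t),\qquad v_a(t)=\frac{t^{2m}u(at)^2}{2\pi},$$
$$Q=\int v_a|\varphi+z|^2,\qquad L=2\,\mathrm{Re}\int v_b\bar\varphi z .$$
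Note that $E|z(t)|^2\le1/n$ and $\theta_j=\int v_b|\varphi|^2$. Expanding the square gives
$$Q-\theta_j-L=\int v_b|z|^2+\int(v_a-v_b)|\varphi+z|^2,$$
and hence
$$|Q-\theta_j-L|\le3\int(v_a+v_b)|z|^2+2\int|v_a-v_b|\,|\varphi|^2.\tag{3.2}$$

By A2, $a/b-1=O_p(n^{-1/2})$. On the event $1/2\le a/b\le2$, whose probability tends to one, Lemma 3.1 yields
$$v_a+v_b\le Cb^{-2m}(1+|bt|)^{-2},$$
$$|v_a-v_b|\le\frac{C|a-b|\,|t|^{2m+1}}{(1+|bt|)^{m+1}}\le C|a/b-1|\,b^{4-2m}\,t^4\min(1,|bt|).$$
The first bound is nonrandom, and its integral against $|z|^2$ has mean at most $Cn^{-1}b^{-2m-1}$. For the second, note that $\int\min(1,|bt|)\,d\rho\to0$. So (3.2) becomes
$$Q=\theta_j+L+O_p(n^{-1}b^{-2m-1})+o_p(n^{-1/2}b^{4-2m}).$$
The remainder is $O_p(n^{-6/11})+o_p(n^{-1/2})=o_p(n^{-1/2})$ for $j=1$, and $O_p(n^{-2/9})$ for $j=2$.

The term $L$ is a centered sample mean. With $W=U*U$, Fourier inversion gives
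$$L=\frac2n\sum_{i=1}^n\{\psi(X_i)-E\psi(X_1)\},\qquad\psi=(-1)^m(W_b*f)^{(2m)},\qquad E\psi(X_1)=\theta_j .$$

For $j=1$, the function $\psi=W_b*f^{(4)}$ converges pointwise and boundedly to $f^{(4)}$. Hence $Ef^{(4)}(X_1)=\theta$ and $\mathrm{var}\{(\psi-f^{(4)})(X_1)\}\to0$. Replacing $\psi$ by $f^{(4)}$ therefore changes $L$ by $o_p(n^{-1/2})$.

For $j=2$, Lemma 3.1 shows that $s^2u(s)^2$ and its derivative are square integrable. So $(1+|x|)W''\in L^2$, and $W''$ is integrable by the Cauchy–Schwarz inequality. Thus $|\psi|=|(W_b)''*f^{(4)}|\le Cb^{-2}$, and $L=O_p(n^{-1/2}b^{-2})=O_p(n^{-5/18})$.

Finally, $Q=R\{n^{-1}\sum_i(U_a)^{(m)}(\cdot-X_i)\}$ by Plancherel's theorem. Comparing this with (2.1), we obtain in both cases
$$T_j-Q=\frac{Q-n^{-1}a^{-2m-1}R(U^{(m)})}{n-1}=O_p(n^{-7/9}).\qquad∎$$

To describe $h_{MISE}$, put
$$w(s)=-\frac{2\{1-k(s)\}k'(s)}{\mu_2^2s^3},\qquad w(0)=1 .$$
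This function is bounded, since $|1-k(s)|\le Cs^2$ and $|k'(s)|\le C|s|$. By A3 and Taylor's formula, as $s\to0$,
$$1-k(s)=\frac{\mu_2s^2}2-\frac{\mu_4s^4}{24}+o(|s|^{9/2}),\qquad -k'(s)=\mu_2s-\frac{\mu_4s^3}6+o(|s|^{7/2}).$$
Therefore
$$w(s)=1-5\kappa s^2+|s|^{5/2}\epsilon(s),\tag{3.3}$$
where $\epsilon$ is bounded on the real line and tends to zero at the origin.

**Lemma 3.3.** For large $n$ a minimizer $h=h_{MISE}$ exists. Every choice of it satisfies $h/h_0\to1$ and
$$h/h_0=\left\{\int w(ht)\,d\rho\right\}^{-1/5}+O(h_0^3).\tag{3.4}$$

**Proof of Lemma 3.3.** The decomposition into variance and squared bias reads
$$MISE(h)=\left\{\frac{R(K)}{nh}-\frac{V(h)}n\right\}+B(h),$$
where
$$V(h)=\frac1{2\pi}\int k(ht)^2|\varphi|^2dt,\qquad B(h)=\frac1{2\pi}\int\{1-k(ht)\}^2|\varphi|^2dt .$$
The function $B$ is continuous and positive on $(0,\infty)$, and tends to $R(f)$ at infinity. Since $MISE\ge B$, it follows that $MISE$ is bounded away from zero on each $[\delta,\infty)$, uniformly in $n$. On the other hand $MISE(h_0)\to0$, while $MISE(h)\to\infty$ as $h\to0$ for fixed $n$. So minimizers exist for large $n$, and they tend to zero.

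Differentiating under the integral sign gives $hV'(h)=O(h^2)$ and $hB'(h)=\mu_2^2\theta h^4\int w(ht)\,d\rho$. The equation $MISE'(h)=0$ is therefore
$$(h/h_0)^5\int w(ht)\,d\rho=1+O(h^3).$$
The integral tends to one by dominated convergence, and both assertions follow. ∎

**Proof of Theorem 3.1.** (1) Apply the mean value theorem to (2.2) between $(\theta_1,\theta_2)$ and $(T_1,T_2)$. On this segment, $x=\theta+o_p(1)$ and $h_0^2y=O_p(n^{-2/5+2/9})=o_p(1)$. By Lemma 3.2,
$$\begin{aligned}
\frac{\hat h_{prop1}-H(\theta_1,\theta_2)}{h_0}
&=-\frac{1+o_p(1)}{5\theta}(T_1-\theta_1)+O_p(n^{-2/5})(T_2-\theta_2)\\
&=-\frac2{5\theta n}\sum_{i=1}^n\{f^{(4)}(X_i)-\theta\}+o_p(n^{-1/2}).
\end{aligned}$$
The summands are independent, identically distributed, bounded and centered. Since $h_{MISE}/h_0\to1$, the central limit theorem gives (1).

(2) Suppose first only that $\int|t|^3d\rho<\infty$, and put
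$$\tau=\int t^2d\rho,\qquad D_n=1-\theta_1/\theta=\int\{1-u_1(b_1t)^2\}\,d\rho .$$
By (3.3), (3.4) and dominated convergence, $h=h_{MISE}$ satisfies $h/h_0=1+\kappa\tau h^2+o(h_0^{5/2})$. Then $h^2=h_0^2+O(h_0^4)$, so that
$$h_{MISE}/h_0=1+\kappa\tau h_0^2+o(n^{-1/2}).$$
Next, $|u_2(s)^2-1|\le C|s|$ gives $\theta_2/\theta=\tau+O(b_2)$. Since $h_0^2b_2=O(n^{-23/45})$ and $D_n\to0$, formula (2.2) gives
$$H(\theta_1,\theta_2)/h_0=1+\kappa\tau h_0^2+\{1/5+o(1)\}D_n+o(n^{-1/2}).$$
Dividing the last two expansions, we find that
$$\beta_n=\{1/5+o(1)\}D_n+o(n^{-1/2})\qquad\text{whenever }\int|t|^3d\rho<\infty.\tag{3.5}$$

Now assume (3.1), which makes the third moment finite. As $U_1$ has order 6, we have $|1-u_1(s)^2|\le C\min(1,s^6)$. Hence
$$|D_n|\le Cb_1^6\int_0^{1/b_1}x^5\rho(|t|>x)\,dx=o(b_1^{11/2})=o(n^{-1/2}).$$
Thus $\beta_n=o(n^{-1/2})$, and (2.3) follows from (1). ∎

## 4. Sharpness of the Condition

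### 4-1. The Converse

Let $g$ be the standard normal density. SSC use $U_1=g-g''/2+g^{(4)}/8$. Its Fourier transform $(1+s^2/2+s^4/8)e^{-s^2/2}$ lies strictly between 0 and 1 for $s\neq0$. For such kernels, condition (3.1) cannot be weakened.

**Theorem 4.1.** Assume A1–A3, let $f$ have smoothness of order $\nu>2$, and suppose that $|u_1(s)|<1$ for $s\ne0$. Then (2.3) holds if and only if (3.1) holds.

**Proof of Theorem 4.1.** Only necessity remains, so by Theorem 3.1 we may assume that $\beta_n=o(n^{-1/2})$. The function $1-u_1^2$ is nonnegative, and it is bounded away from zero on $|s|\ge1$. Therefore
$$D_n\ge c\,\rho(|t|>1/b_1).\tag{4.1}$$
The ratio of consecutive values of $b_1$ tends to one. So $D_n=O(n^{-p})$ implies $\rho(|t|>x)=O(x^{-11p})$, and the same holds with $o$ in place of $O$. In view of (3.5), it suffices to show that $\int|t|^3d\rho<\infty$.

The characteristic function of $\rho$ is $\theta^{-1}\int f^{(4)}(x+y)f(x)\,dx$. As $f^{(4)}$ is Hölder continuous, $\int(1-\cos ty)\,d\rho\le C\min(1,|y|^\alpha)$ for some $\alpha\in(0,1]$. Multiplying by $|y|^{-1-\gamma}$ and integrating in $y$ shows that $\int|t|^\gamma d\rho<\infty$ for $0<\gamma<\alpha$.

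We now double the exponent. Suppose that $\int|t|^\gamma d\rho<\infty$ for some $\gamma\in(0,2]$. Since $|w(s)-1|\le C|s|^\gamma$, formula (3.4) gives $h_{MISE}/h_0=1+O(h_0^\gamma)$. Since $|s|^{2-\gamma}u_2(s)^2$ is bounded and $h_0=o(b_2)$, we also have $h_0^2\theta_2\le Ch_0^2b_2^{\gamma-2}=O(h_0^\gamma)$. By (2.2),
$$(1-D_n)^{-1/5}=(1+\beta_n)\,h_{MISE}/h_0+O(h_0^\gamma)=1+O(n^{-\gamma/5}).$$
Hence $\rho(|t|>x)=O(x^{-11\gamma/5})$, and $\int|t|^{2\gamma}d\rho<\infty$. Starting from a power of $1/2$ below $\alpha$, we reach the fourth moment in finitely many steps. ∎

### 4-2. A Counterexample

Fix $\nu\in(2.25,\,2.75]$, and define the density
$$f(x)=c_0\,g(x)\Big\{1+\sum_{j\ge1}2^{-(\nu+2)j}\cos(2^jx)\Big\},$$
where $c_0$ is the normalizing constant. The expression in braces is positive. The series for $f$ and its first four derivatives converge uniformly and in $L^2$, so $\rho$ has a finite fourth moment.

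Between two points $x$ and $y$, the $j$th term of $f^{(4)}$ changes by at most $C2^{-(\nu-2)j}\min(1,2^j|x-y|)$. These bounds sum to at most $C|x-y|^{\nu-2}$. Thus $f$ has smoothness of order $\nu$, and it satisfies the hypothesis of SSC.

Every term of $f$ has a positive Fourier transform, so for each $j$
$$\varphi(t)\ge\tfrac12c_0\,2^{-(\nu+2)j}e^{-(t-2^j)^2/2}.$$
Integrating $t^4\varphi(t)^2$ over $[2^j,2^j+1]$ gives $\rho(|t|>2^j)\ge c\,2^{-2\nu j}$. By monotonicity, $\rho(|t|>x)\ge c\,x^{-2\nu}$ for $x\ge1$. As $2\nu\le11/2$, condition (3.1) fails. By Theorem 4.1, so does (2.3) for the kernels of SSC.

For $\nu<2.75$, even the rate is lost. In that case (3.5) and (4.1) give $\beta_n\ge c\,n^{-2\nu/11}$ for large $n$, and Theorem 3.1(1) shows that
$$n^{1/2}(\hat h_{prop1}/h_{MISE}-1)\to+\infty\quad\text{in probability}.$$
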